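\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\best}{\mathrm{size}^*_\eps}

\title{Instance-optimal Coresets for Robust Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset for $k$-clustering with $m$ outliers needs $\Omega(m)$ points in the worst case. We study when these points are really needed, for a dataset of $n$ distinct points in $\R^d$ with aspect ratio $\Phi$.

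Our main result is an algorithm that, on \emph{every} dataset, finds an $8\eps$-coreset whose size is within a factor $O(k\eps^{-4}\log(1/\eps)\log(n\Phi))$ of the smallest $\eps$-coreset of that dataset. Both coresets are weighted subsets that are accurate for every real number of outliers between $0$ and $m$. For fixed $k$ and $\eps$, the algorithm runs in polynomial time in any dimension. It is based on the fact that robust coresets form a convex set up to a constant factor in the error, and on a rounding scheme that preserves certain point counts exactly.

We also show that for fixed $k$, a single value of $m$ is rarely hard. Given any dataset and a bound $M$, we compute in polynomial time one weighted subset of size $(k\log(2\Phi)/(\eps\beta))^{O(2^k)}\log n$ that is an $\eps$-coreset for all but a $\beta$ fraction of the integers $m\le M$, with no slack in the number of outliers. We prove that the doubly exponential dependence on $k$ is necessary.
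\end{abstract}

\section{Introduction}

We give coresets for \textsc{$k$-Median}, \textsc{$k$-Means} and \textsc{$(k,z)$-Clustering} with outliers whose size is measured against the best coreset of the given dataset, rather than against the worst possible dataset.

\paragraph{Robust Clustering}
In \textsc{$(k,z,m)$-Robust Clustering}~\cite{CKMN01}, a set $C$ of at most $k$ centers pays $\dist(x,C)^z$ for each point $x$ of a dataset $X\subset\R^d$, except for the $m$ most expensive points. We write $\cost^{(m)}(X,C)$ for the total, and we call $m$ the \emph{budget}.

\paragraph{Coresets}
An $\eps$-coreset is a weighted subset of $X$ that reproduces this cost to within a factor $1\pm\eps$ for every $C$. Huang, Jiang, Lou and Wu~\cite{HJLW23} constructed coresets of size $O(m)+\poly(k/\eps)$. Their coresets are accurate for all budgets up to $m$ at once, which makes them composable. Later work reduced the second term~\cite{HLLW25,JL25,HJLW25}, and the worst-case size in Euclidean space is now known almost exactly~\cite{HLW26}.

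\paragraph{The Cost of Keeping the Outliers}
The first term has not moved, because $\Omega(m)$ points are sometimes necessary~\cite{HJLW23}. On large inputs it is the dominant term: if one percent of the data is noise, these constructions keep at least one percent of the data. Yet the lower bound comes from a special input, on which the cost is a nearest-neighbor distance. Other inputs with the same $n$, $k$ and $m$ are easy. For example, if $X$ consists of $k+1$ very tight groups of more than $2m$ points each, then one point per group is a coreset.

Fang, Huang and Yang~\cite{FHY25} removed the dependence on $m$ for the robust geometric median when $n\ge4m$, and for general $k$ under structural assumptions on the data. These conditions are sufficient, but they do not tell us how far an arbitrary input can be compressed. This leaves two questions. \emph{Can an algorithm avoid the $m$ points whenever the dataset allows it? And is the lower bound typical, or does it need a budget that is tuned to the data?}

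\subsection{Our contributions}

Throughout, $X$ consists of $n$ distinct points, $\Phi$ is the ratio of the largest to the smallest distance in $X$, and $z\ge1$ is a constant. Budgets are at most $n-k-1$, since the optimal cost is zero for larger integer budgets. An \emph{$(\eps,m)$-coreset} is a weighted subset that is an $\eps$-coreset for every real budget in $[0,m]$, as in~\cite{HJLW25}. Let $\best(X)$ be the smallest size of an $(\eps,m)$-coreset of $X$.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:intro_main}
There is a randomized algorithm that, given $X\subset\R^d$, $k$, $m$ and $\eps\le1/20$, computes an $(8\eps,m)$-coreset of size
\[
O\big(k\eps^{-4}\log(1/\eps)\log(n\Phi)\big)\cdot\best(X).
\]
For fixed $k$ and $\eps$, its running time is polynomial in $n$, $d$ and $\log\Phi$.
\end{theorem}

Thus, for fixed $k$ and $\eps$, every structural assumption that yields small $(\eps,m)$-coresets is exploited by this one algorithm, up to a logarithmic factor in size and a factor $8$ in error. The algorithm need not be told the assumption. When its output is large, it also certifies that every $(\eps,m)$-coreset is large. We are not aware of an earlier guarantee of this kind for robust clustering.

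Our second result concerns individual budgets. It makes no structural assumption on the data.

\begin{theorem}[Informal; see Theorem~\ref{thm:most}]\label{thm:intro_most}
There is a randomized polynomial-time algorithm that, given $X\subset\R^d$, $k$, $M$, $\eps$ and $\beta$, computes a weighted subset of size
$(k\log(2\Phi)/(\eps\beta))^{O(2^k)}\log n$
that is an $\eps$-coreset for at least $(1-\beta)M$ of the budgets $1,\dots,M$.
\end{theorem}

For fixed $k$ and $\eps$ and polynomial aspect ratio, a polylogarithmic number of points therefore serves $99\%$ of the budgets. The guarantee is not bi-criteria: the coreset and the data are evaluated with the same budget, on all center sets. The rapid growth in $k$ cannot be avoided.

\begin{theorem}[Informal; see Theorem~\ref{thm:lb}]
For infinitely many $n$ there are $n$ points on the line, with $\Phi=O(n^4)$, and a number $k\le\log\log n+\log\log\log n+3$, such that at least half of the budgets require $\frac12$-coresets of size $\Omega(n/k)$.
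\end{theorem}

For constant $\eps$ and polynomial aspect ratio, the last two theorems locate a threshold at $k=(1+o(1))\log\log n$, with logarithms to base $2$. Below it, most budgets admit coresets of size $n^{o(1)}$ on every dataset. Above it, half of the budgets can require $n^{1-o(1)}$ points.

\paragraph{Limitations}
The exponent of the running time in Theorem~\ref{thm:intro_main} depends on $k$ and $\eps$, so the algorithm does not replace near-linear time constructions. We do not know whether this running time, the logarithmic factor, or the loss in accuracy is necessary. The theorem does not compare against coresets that are accurate for only one budget, or that use points outside $X$.

\subsection{Technical Overview}

For Theorem~\ref{thm:intro_main} we solve a linear program with a weight $w_x$ and an inclusion variable $p_x$ for each point, and then round its solution. Unlike importance sampling, the program may move weight around before anything is sampled.

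\paragraph{Handling Non-convexity}
The robust cost is convex in the weights. So the requirement that a coreset does not overestimate is convex, but the requirement that it does not underestimate is not. We use convexity in the \emph{budget} to get around this. From $X$ alone we compute a line that lies below the cost curve of every $(\eps,m)$-coreset and almost touches it at a prescribed budget (Lemma~\ref{lem:line}). Staying above this line is one linear constraint on the weights.

\paragraph{Handling Exact Counts}
Independent rounding can fail. If a center sits on a large, tight, isolated cluster, then underestimating its weight by one unit can force a distant point to become an inlier. Some counts must therefore be preserved exactly, and we can only afford about $\best(X)$ of them. To find them, we take a data point $y$ close to a center and push the nearby centers away from $y$. If the cost rises sharply, every coreset has a point near $y$. If it does not, no coreset gives $y$ much weight (Lemma~\ref{lem:dichotomy}). Both conclusions are linear constraints. We then partition $X$ into cells that are small where $p$ is concentrated, and round while keeping the weight of each cell fixed. In the first case the cell of $y$ is too small to matter. In the second case $y$ is light enough for a Chernoff bound.

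\paragraph{Handling Typical Budgets}
For Theorem~\ref{thm:intro_most} we compress the $O(M)$ outliers that the coreset of~\cite{HJLW23} keeps explicitly. We use the formula of~\cite{HJLW23} that writes the cost as an integral of point counts. A uniform sample is accurate unless the budget almost equals the number of points outside some tight clusters around the centers. There are few large clusters, so a typical budget is not close to the count produced by any short list of them. This forces the next cluster to be fairly large as well. Each repetition of the argument squares the required resolution. After $k$ steps, all centers are near a small set of anchors, whose counts we preserve exactly.

\subsection{Other Related Work}

\paragraph{Coresets Beyond the Worst Case}
Approximating the smallest summary of a given point set has been studied for convex hulls and directional width~\cite{BHR16,AH23}, where there are no weights to choose. For \textsc{$k$-Means} without outliers, sensitivity sampling adapts to stable inputs~\cite{BCPSS24}. Coresets that allow slack in the budget were studied in~\cite{HJLW18}.

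\paragraph{Tools}
The penalty form of the cost goes back to~\cite{CKMN01}. Capping the contribution of one item by its inclusion variable is a standard way to strengthen a covering program; see~\cite{CFLP00}. Lemma~\ref{lem:net} is the usual filtering step~\cite{LV92}, and is close to the quorum clustering used in~\cite{HK14}. Our rounding is pivotal sampling~\cite{DT98,Sri01}, analyzed with a concave estimator as in~\cite{HO14}. The adaptive projection in Appendix~\ref{sec:disc} follows~\cite{BLST23}. Carath\'eodory's theorem is applied to groups of points in~\cite{MJF19}.

\section{Preliminaries}

\paragraph{Notation}
We scale $X$ so that its smallest distance is $1$ and its diameter is $\Phi$. Balls are closed, and $\Out(C,r):=\{x\in X:\dist(x,C)>r\}$, with $\Out(\emptyset,r)=X$. A \emph{center set} is a nonempty set of at most $k$ points of $\R^d$. For $b\in\R^X$ and $A\subseteq X$ let $b(A):=\sum_{x\in A}b_x$. Constants hidden in $O(\cdot)$ may depend on $z$. As is usual for coresets, we ignore numerical precision.

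\paragraph{Weighted Cost Functions}
A weighted subset of $X$ is a vector $w\in\R_{\ge0}^X$, and its size is $|\supp w|$. For a real budget $t\ge0$,
\[
\cost^{(t)}(w,C):=\min\Big\{\sum_{x\in X}v_x\dist(x,C)^z\ :\ 0\le v\le w,\ (w-v)(X)\le t\Big\}.
\]
We write $\cost^{(t)}(X,C)$ when all weights are $1$. An optimal $v$ discards weight in order of decreasing distance, which gives the following.

\begin{fact}\label{fact:cost}
Let $f(x)=\dist(x,C)^z$ and $g(t)=\cost^{(t)}(w,C)$. Then $g$ is convex, non-increasing and $(\max_{x\in X}f(x))$-Lipschitz. Moreover, for all $\tau,t\ge0$,
\begin{align}
\sum_{x}w_x\min\{f(x),\tau\}&=\min_{t'\ge0}\big(g(t')+\tau t'\big),\label{eq:penalty}\\
g(t)&=\int_0^\infty\big(w(\Out(C,r))-t\big)^+\,zr^{z-1}\,dr.\label{eq:integral}
\end{align}
\end{fact}

\begin{definition}[Coreset]
A weighted subset $w$ is an \emph{$\eps$-coreset for budget $t$} if $\cost^{(t)}(w,C)\in(1\pm\eps)\cost^{(t)}(X,C)$ for every center set $C$. It is an \emph{$(\eps,m)$-coreset} if this holds for every real $t\in[0,m]$.
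\end{definition}

Sending a single center to infinity shows that an $\eps$-coreset for budget $0$ has $w(X)\le(1+\eps)n$. Also, at most $k$ data points are at distance less than $1/2$ from a center set, so
\begin{equation}\label{eq:positive}
\cost^{(t)}(X,C)\ge2^{-z}\qquad\text{for }t\le n-k-1.
\end{equation}

\begin{lemma}[Filtering]\label{lem:net}
Let $\mu\in\R^X_{\ge0}$ and $0<b\le\mu(X)$, and put $\rho(x):=\min\{r\ge0:\mu(X\cap\Ball(x,r))\ge b\}$. In polynomial time one can find a map $\nu:X\to X$ with at most $\mu(X)/b$ distinct values such that $\dist(x,\nu(x))\le2\rho(x)$ for all $x$.
\end{lemma}
\begin{proof}
Scan the points by non-decreasing $\rho$. If $\Ball(x,\rho(x))$ meets the ball of a previously selected point, let $\nu(x)$ be that point. Otherwise select $x$ and let $\nu(x)=x$. The selected balls are disjoint and each has mass at least $b$.
\end{proof}

From now on $\delta:=\eps/(c_0z)$, where $c_0$ is a sufficiently large absolute constant. The next lemma is proved in Appendix~\ref{sec:disc}.

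\begin{lemma}[Finitely many centers]\label{lem:disc}
There is a set $\cF\subset\R^d$ of $n^{O(\eps^{-2}\log(1/\eps))}\log(2\Phi)$ points, each within distance $4\Phi/\delta$ of every data point, with the following property. Let $0\le t\le n-k-1$, $\gamma\le1/2$ and $w(X)\le2n$. If $\cost^{(t)}(w,C)\in(1\pm\gamma)\cost^{(t)}(X,C)$ for all center sets $C\subseteq\cF$, then $w$ is a $(\gamma+\eps)$-coreset for budget $t$. The set $\cF$ can be constructed in expected time polynomial in $d$ and in the bound on its size.
\end{lemma}

\section{Instance-optimal Coresets for \textsc{$(k,z,m)$-Robust Clustering}}

We now state the main theorem. Section~\ref{sec:lp} defines the linear program. Section~\ref{sec:proof} gives the algorithm and derives the theorem from two lemmas, which are proved afterwards.

\begin{theorem}\label{thm:main}
Let $X\subset\R^d$ consist of $n$ distinct points with aspect ratio $\Phi$, let $1\le m\le n-k-1$, and let $0<\eps\le1/20$. With probability at least $0.9$, Algorithm~\ref{alg:main} returns an $(8\eps,m)$-coreset of $X$ of size
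\[
O\big(k\eps^{-4}\log(1/\eps)\log(n\Phi)\big)\cdot\mathrm{LP},
\]
where $\mathrm{LP}\le\best(X)$ is the value of a linear program that the algorithm solves. Its expected running time is $\poly(d)\cdot n^{O(k\eps^{-2}\log(1/\eps))}\cdot(\log2\Phi)^{O(k)}$.
\end{theorem}

\subsection{The Linear Program}\label{sec:lp}

\paragraph{Queries}
For a center set $C\subseteq\cF$, write $f(x)=\dist(x,C)^z$ and $h(t)=\cost^{(t)}(X,C)$. Choose budgets $m=t_0>t_1>\dots>t_J=\eps$ with $h(t_{j+1})\le(1+\eps)h(t_j)$. The function $h$ is continuous and lies between $2^{-z}$ and $n(4\Phi/\delta)^z$ on $[0,m]$, so $J=O(\eps^{-1}\log(n\Phi/\eps))$ budgets suffice. Let $\cQ$ be the set of all these pairs $(C,t_j)$, which we call \emph{queries}.

For a query $(C,t)$ define
\begin{equation}\label{eq:theta}
\Gamma:=h(t),\qquad\theta:=\min_{0<s\le t}\frac{h(t-s)-(1-2\eps)\Gamma}{s}.
\end{equation}
The numerator is at least $2\eps\Gamma>0$, so the minimum is attained and positive. Further let
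\[
\sigma:=\Gamma/\theta,\qquad\tau:=(1-2\eps)\theta,\qquad a:=\tau^{1/z}/14,\qquad N:=\{x\in X:f(x)<\tau\}.
\]
Informally, $\theta$ is the price of one unit of budget, and $\eps\sigma$ is the counting error that the query tolerates. All these quantities depend on the query, and we suppress this in the notation.

\begin{definition}[Pinned and loose points]
Let $(C,t)$ be a query and let $y\in X$ satisfy $\dist(y,C)\le a$. With $e_1$ a fixed unit vector, put
\[
C_y:=\big(C\setminus\Ball(y,a)\big)\cup\{y+ae_1\}.
\]
At least one center is removed, so $C_y$ is a center set. We call $y$ \emph{pinned} if $\cost^{(t)}(X,C_y)>2\cdot3^z\,\Gamma$, and \emph{loose} otherwise.
\end{definition}

\paragraph{The Program}
Let $B:=4\cdot42^z$. The variables are $w,p\in\R_{\ge0}^X$ and, separately for each query, two vectors $v,o\in\R^X_{\ge0}$ with $v+o=w$. They split the weight into inliers and outliers. The program minimizes $p(X)$ subject to
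\begin{equation}\label{lp:basic}
p(X)\ge1,\qquad w(X)\le2n,\qquad w_x\le2np_x\quad(x\in X),
\end{equation}
and, for every query $(C,t)\in\cQ$,
\begin{gather}
\sum_xw_x\min\{f(x),\tau\}-t\tau\ge(1-4\eps)\Gamma,\label{lp:lower}\\
\sum_xv_xf(x)\le(1+3\eps)\Gamma,\qquad o(X)\le t-\eps\sigma,\qquad o(N)\le5\sigma,\label{lp:upper}\\
v_xf(x)\le2\Gamma p_x\quad(x\in X),\qquad o_x\le5\sigma p_x\quad(x\in N),\label{lp:cap}\\
p(X\cap\Ball(y,2a))\ge1\quad(y\text{ pinned}),\qquad w_y\le B\sigma p_y\quad(y\text{ loose}).\label{lp:geo}
\end{gather}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Coreset Construction Algorithm}
Algorithm~\ref{alg:main} solves the program, builds cells from $p$, and rounds inside each cell.

\begin{algorithm}[ht]
\caption{Instance-optimal coreset construction}\label{alg:main}
\begin{algorithmic}[1]
\State compute an optimal solution of (\ref{lp:basic})--(\ref{lp:geo}), and let $\mathrm{LP}\gets p(X)$
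\State apply Lemma~\ref{lem:net} with $\mu=p$ and $b=1/k$ to obtain $\rho$ and $\nu$
\State partition $X$ into \emph{cells} by the value of $(\nu(x),\lfloor\log\rho(x)\rfloor)$, where $\log0=-\infty$
\State let $\Lambda\gets144B^2\eps^{-2}\ln(200|\cQ|)$; for $x\in\supp w$ let $\pi_x\gets\min\{1,\Lambda p_x\}$ and $\xi_x\gets\pi_x$
\While{some cell contains distinct $x,y\in\supp w$ with $\xi_x,\xi_y\in(0,1)$}
\State intersect $[0,1]^2$ with the line through $(\xi_x,\xi_y)$ in direction $(\pi_x/w_x,\,-\pi_y/w_y)$
\State move $(\xi_x,\xi_y)$ to a random endpoint of this segment, with expected displacement zero
\EndWhile
\State return $\hat w$, where $\hat w_x\gets w_x\xi_x/\pi_x$ on $\supp w$ and $\hat w_x\gets0$ elsewhere
\end{algorithmic}
\end{algorithm}

By (\ref{lp:basic}), $\pi_x>0$ on $\supp w$. Each iteration makes another coordinate of $\xi$ integral, so there are at most $n$ iterations. We record three properties of the cells.
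\begin{enumerate}
\item[(C1)] There are at most $k(2+\log\Phi)\cdot\mathrm{LP}$ cells, since $\rho$ takes values in $\{0\}\cup[1,\Phi]$.
\item[(C2)] If $x$ and $y$ share a cell, then $\dist(x,y)\le2\rho(x)+2\rho(y)\le6\rho(y)$.
\item[(C3)] Every cell $P$ has $\hat w(P)=w(P)$, since no iteration changes $\sum_{x\in P\cap\supp w}w_x\xi_x/\pi_x$.
\end{enumerate}

\paragraph{Error Analysis}
The next two lemmas are proved in Sections~\ref{sec:relax} and~\ref{sec:round}.

\begin{lemma}[Relaxation]\label{lem:relax}
If $w$ is an $(\eps,m)$-coreset and $p$ is the indicator vector of $\supp w$, then $(w,p)$ extends to a feasible solution. In particular, the program is feasible and $\mathrm{LP}\le\best(X)$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
With probability at least $0.95$, $\cost^{(t)}(\hat w,C)\in(1\pm5\eps)\cost^{(t)}(X,C)$ for every $(C,t)\in\cQ$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
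At termination each cell has at most one fractional coordinate, so $|\supp\hat w|$ is at most $\sum_x\xi_x$ plus the number of cells. The expectation of $\sum_x\xi_x$ is at most $\Lambda\cdot\mathrm{LP}$. By Markov's inequality and (C1), with probability at least $0.95$,
\[
|\supp\hat w|\le\big(20\Lambda+k(2+\log\Phi)\big)\cdot\mathrm{LP}.
\]
We have $|\cQ|=|\cF|^k\cdot O(\eps^{-1}\log(n\Phi/\eps))$, and the program has $O(n|\cQ|)$ variables and constraints. With Lemmas~\ref{lem:disc} and~\ref{lem:relax}, this gives the size and time bounds.

Now assume the event of Lemma~\ref{lem:round}. Fix a center set $C\subseteq\cF$ and put $\hat g(t)=\cost^{(t)}(\hat w,C)$. For $t\in[t_{j+1},t_j]$, monotonicity gives
\[
\frac{1-5\eps}{1+\eps}\,h(t)\le\hat g(t_j)\le\hat g(t)\le\hat g(t_{j+1})\le(1+5\eps)(1+\eps)h(t).
\]
For $t\in[0,\eps]$, both $h$ and $\hat g$ are $h(0)$-Lipschitz, because $\max f\le h(0)$. Hence $h(\eps)\ge(1-\eps)h(0)$, and
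\[
(1-5\eps)(1-\eps)h(t)\le\hat g(\eps)\le\hat g(t)\le(1+5\eps)h(\eps)+\eps h(0)\le(1+7\eps)h(t).
\]
So $\hat g(t)\in(1\pm7\eps)h(t)$ on all of $[0,m]$. Finally $\hat w(X)=w(X)\le2n$ by (C3), and Lemma~\ref{lem:disc} extends the guarantee to all center sets with error $8\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:relax}: Constraints That Every Coreset Satisfies}\label{sec:relax}

In this section $w$ is an arbitrary $(\eps,m)$-coreset. We fix a query $(C,t)$ and write $g(t')=\cost^{(t')}(w,C)$. Let $s^*$ attain the minimum in (\ref{eq:theta}). Then $\theta s^*\ge2\eps\Gamma$, so
\begin{equation}\label{eq:room}
\eps\sigma\le s^*\le t.
\end{equation}
The first lemma bounds $g$ from below at all budgets, including budgets beyond $m$, where the definition of a coreset promises nothing.

\begin{lemma}\label{lem:line}
Let $\ell(t'):=(1-2\eps)\Gamma+\theta(t-t')$. Then $g(t')\ge(1-\eps)\max\{\ell(t'),0\}$ for all $t'\ge0$.
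\end{lemma}
\begin{proof}
For $t'\le t$, (\ref{eq:theta}) gives $h(t')\ge\ell(t')$, and $g(t')\ge(1-\eps)h(t')$.

For $t'>t$, consider the convex function $g-(1+\eps)\ell$. It is non-positive at $t-s^*$, where $h$ and $\ell$ agree. It is non-negative at $t$, because $1-\eps\ge(1+\eps)(1-2\eps)$. So it is non-negative to the right of $t$. Since $g\ge0$, the claim follows.
\end{proof}

In particular $g(t')\ge(1-2\eps)\ell(t')$, that is, $g(t')+\tau t'\ge(1-2\eps)^2\Gamma+\tau t$ for all $t'\ge0$. By (\ref{eq:penalty}), $w$ satisfies (\ref{lp:lower}).

\begin{lemma}\label{lem:split}
Let $v$ attain the minimum that defines $g(t-\eps\sigma)$, and let $o=w-v$. Then (\ref{lp:upper}) holds, and $w(X\setminus N)\ge t-6\sigma$.
\end{lemma}
\begin{proof}
We have $h(t)=\Gamma$ and $h(t-s^*)\le\Gamma+\theta s^*$. By convexity and (\ref{eq:room}), $h(t-\eps\sigma)\le\Gamma+\theta\eps\sigma=(1+\eps)\Gamma$. Therefore $\sum_xv_xf(x)\le(1+\eps)^2\Gamma\le(1+3\eps)\Gamma$. This sum is positive, so the optimal $v$ uses its whole budget, and $o(X)=t-\eps\sigma$.

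Let $b=o(N)$. Turning the outliers in $N$ into inliers shows that
\[
g(t-\eps\sigma-b)\le(1+3\eps)\Gamma+(1-2\eps)\theta b.
\]
On the other hand, Lemma~\ref{lem:line} gives
\[
g(t-\eps\sigma-b)\ge(1-\eps)\big((1-\eps)\Gamma+\theta b\big)\ge(1-2\eps)\Gamma+(1-\eps)\theta b.
\]
Hence $\eps\theta b\le5\eps\Gamma$, which is $b\le5\sigma$. Finally, $w(X\setminus N)\ge o(X)-b\ge t-6\sigma$.
\end{proof}

\begin{lemma}\label{lem:dichotomy}
If $y$ is pinned, then $\supp w$ meets $\Ball(y,2a)$. If $y$ is loose, then $w_y\le B\sigma$.
\end{lemma}
\begin{proof}
Suppose that $\supp w$ misses $\Ball(y,2a)$. Let $x\in\supp w$, and let $c\in C\cap\Ball(y,a)$ be a removed center. Then $\dist(x,c)\ge a$, so
\[
\dist(x,y+ae_1)\le\dist(x,c)+2a\le3\dist(x,c).
\]
Thus $\dist(x,C_y)\le3\dist(x,C)$ on $\supp w$. The coreset property for $C_y$ and for $C$ gives
\[
(1-\eps)\cost^{(t)}(X,C_y)\le\cost^{(t)}(w,C_y)\le3^z(1+\eps)\Gamma,
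\]
so $y$ is not pinned.

Now let $y$ be loose. Points of $X\setminus N$ are at distance at least $14a$ from $C$, and $\dist(y+ae_1,C)\le2a$. So they are at distance at least $a$ from $C_y$. The same is true of $y$, which lies in $N$. By Lemma~\ref{lem:split}, these points have total weight at least $t-6\sigma+w_y$. Hence
\[
(w_y-6\sigma)a^z\le\cost^{(t)}(w,C_y)\le(1+\eps)\cdot2\cdot3^z\,\Gamma.
\]
Since $a^z=(1-2\eps)\theta/14^z$, we get $w_y\le6\sigma+3\cdot42^z\sigma\le B\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
Constraint (\ref{lp:basic}) holds because $0<w(X)\le(1+\eps)n$. We have verified (\ref{lp:lower}) and (\ref{lp:upper}). Constraint (\ref{lp:cap}) follows from (\ref{lp:upper}) when $p_x=1$, and both sides vanish when $p_x=0$. Lemma~\ref{lem:dichotomy} gives (\ref{lp:geo}). The program is feasible because $X$ is a coreset of itself.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}: Error Analysis of the Rounding}\label{sec:round}

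Now $w$ and $p$ denote the solution computed by the algorithm. For a vector $b$ supported on $\supp w$, write $\hat b_x:=b_x\xi_x/\pi_x$ on $\supp w$ and $\hat b_x:=0$ elsewhere.

\begin{lemma}\label{lem:chernoff}
Let $b\ge0$ be supported on $\supp w$, with $b(X)\le U$ and $b_x\le Up_x$ for all $x$. Then for $\eta\in(0,1]$,
\[
\Pr\big[|\hat b(X)-b(X)|>\eta U\big]\le2e^{-\Lambda\eta^2/4}.
\]
\end{lemma}
\begin{proof}
Coordinates with $\pi_x=1$ never change, so we may set $b_x=0$ on them. Put $c_x=b_x/(Up_x)\in[0,1]$ and $Y=\sum_xc_x\xi_x=\Lambda\hat b(X)/U$. Then $\mathbb EY=\Lambda b(X)/U\le\Lambda$.

For real $\lambda$ let $\Psi(\xi)=\prod_x\big(1+\xi_x(e^{\lambda c_x}-1)\big)$. The factors are positive and the numbers $e^{\lambda c_x}-1$ have a common sign. Each iteration moves two coordinates in opposite directions, so $\Psi$ is concave along its segment, and $\mathbb E\Psi$ never increases. Using the convexity of the exponential in the first and last steps,
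\[
\mathbb Ee^{\lambda Y}\le\mathbb E\Psi(\xi)\le\Psi(\pi)\le\exp\big((e^\lambda-1)\,\mathbb EY\big).
\]
For $|\lambda|\le1$ this gives $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\Lambda\lambda^2}$. Apply Markov's inequality with $\lambda=\pm\eta/2$.
\end{proof}

Fix a query $(C,t)$, with its vectors $v$ and $o$. Let $I$ be the union of the cells contained in $N$, and let $E:=X\setminus I$. On $I$ the outliers are few and light, by (\ref{lp:upper}) and (\ref{lp:cap}). The next lemma says the same about the inliers on $E$.

\begin{lemma}\label{lem:outer}
We have $v_x\le B\sigma p_x$ for all $x\in E$, and $v(E)\le2B\sigma$.
\end{lemma}
\begin{proof}
First consider the points with $\dist(x,C)>a$. They have $f(x)>a^z$, and $2\Gamma/a^z\le B\sigma$. So (\ref{lp:cap}) gives $v_x\le B\sigma p_x$, and (\ref{lp:upper}) bounds their total $v$-weight by $B\sigma$.

Next let $y\in E$ with $\dist(y,C)\le a$. Its cell contains a point outside $N$, which is at distance at least $13a$ from $y$. By (C2), $\rho(y)\ge13a/6>2a$, and so
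\begin{equation}\label{eq:light}
p(X\cap\Ball(y,2a))<1/k.
\end{equation}
By (\ref{lp:geo}), $y$ cannot be pinned. So it is loose, and $v_y\le w_y\le B\sigma p_y$.

For each $c\in C$, the set $E\cap\Ball(c,a)$ lies in $\Ball(y,2a)$ for any of its points $y$. By (\ref{eq:light}), its $p$-mass is below $1/k$. Summing over the at most $k$ centers, the points of the second kind also have total $v$-weight at most $B\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Consider the five vectors, with products taken coordinatewise,
\[
vf,\qquad\theta o\mathbf 1_I,\qquad\theta v\mathbf 1_E,\qquad wf\mathbf 1_I,\qquad w(\tau-f)^+\mathbf 1_E.
\]
The fourth is at most $vf+\theta o\mathbf 1_N$, and the fifth is at most $\theta v\mathbf 1_E+\theta o\mathbf 1_N$. Recall that $\theta\sigma=\Gamma$. By (\ref{lp:upper}), (\ref{lp:cap}) and Lemma~\ref{lem:outer}, all five satisfy the hypotheses of Lemma~\ref{lem:chernoff} with $U=3B\Gamma$. Take $\eta=\eps/(6B)$ and a union bound over $5|\cQ|$ vectors. With probability at least $0.95$, for every query, rounding changes the sum of each of the five vectors by at most $\eps\Gamma/2$. Assume this event. Since $E$ is a union of cells, (C3) gives $\hat w(E)=w(E)$.

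For the upper bound, use $\hat v\le\hat w$ as the inliers. The discarded weight is
\[
\hat o(I)+\hat w(E)-\hat v(E)\le o(I)+w(E)-v(E)+\eps\sigma=o(X)+\eps\sigma\le t.
\]
So $\cost^{(t)}(\hat w,C)\le\sum_x\hat v_xf(x)\le(1+4\eps)\Gamma$.

For the lower bound, write
\[
\sum_x\hat w_x\min\{f(x),\tau\}=\sum_{x\in I}\hat w_xf(x)+\tau\hat w(E)-\sum_{x\in E}\hat w_x(\tau-f(x))^+.
\]
This is within $\eps\Gamma$ of the same expression for $w$. By (\ref{eq:penalty}) and (\ref{lp:lower}),
\[
\cost^{(t)}(\hat w,C)\ge\sum_x\hat w_x\min\{f(x),\tau\}-t\tau\ge(1-5\eps)\Gamma.\qedhere
\]
\end{proof}

\section{Coresets for Almost Every Budget}

\begin{theorem}\label{thm:most}
Let $X\subset\R^d$ consist of $n$ distinct points with aspect ratio $\Phi$, let $1\le M\le n-k-1$ be an integer, and let $\eps,\beta\in(0,1/2]$. In time $\poly(n,d)$ one can compute a weighted subset $w$ and a set $G\subseteq\{1,\dots,M\}$ such that the following holds with constant probability. We have $|G|\ge(1-\beta)M$, the subset $w$ is an $\eps$-coreset for every budget in $G$, and
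\[
|\supp w|\le\Big(\frac{k\log(2\Phi)}{\eps\beta}\Big)^{O(2^k)}\log n.
\]
\end{theorem}

We assume $\eps\le1/20$ and obtain error $5\eps$; rescaling $\eps$ gives the theorem. We start from the following result.

\begin{theorem}[{\cite[Theorems 1.1 and 3.1, Algorithm 1]{HJLW23}}]\label{thm:base}
In polynomial time and with constant probability, one can compute a weighted subset $u$ of $X$ that is an $\eps$-coreset for every integer budget $0\le t\le M$. Its support is a disjoint union $L\cup H$, where every point of $L$ has weight $1$, $|L|\le\gamma M$ for a constant $\gamma\ge1$, and $|H|\le\poly(k/\eps)$.
\end{theorem}

\subsection{The Construction}

Let $\cR:=\{(1+\delta)^j:j\in\mathbb Z\}$. For fixed $A\subseteq X$, the sets $\Out(A,r)$ with $r\in\cR$ take at most $\lambda:=3+\lceil\log_{1+\delta}\Phi\rceil$ distinct values. Put
\[
K:=|H|+\gamma+\frac{k(2k+3)\lambda}{\beta},\qquad b_i:=\frac{M}{K^{2^i-1}}\quad(1\le i\le k),\qquad s:=\eps\delta^zb_k.
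\]
If $b_k<1$, then $u$ has size at most $K^{2^k}$, and we return it with $G=\{1,\dots,M\}$. So assume $b_k\ge1$.

\paragraph{Anchors}
Let $\cA_i$ consist of $H$ and, if $|L|\ge b_i$, the values of the map $\nu$ from Lemma~\ref{lem:net} with $\mu=\mathbf 1_L$ and $b=b_i$. Then $|\cA_i|\le|H|+\gamma K^{2^i-1}\le K^{2^i}$. For all $c\in\R^d$ and $r\ge0$,
\begin{equation}\label{eq:anchor}
u(X\cap\Ball(c,r))\ge b_i\quad\Longrightarrow\quad\dist(c,\cA_i)\le5r.
\end{equation}
This is clear if the ball meets $H$. Otherwise it contains at least $b_i$ points of $L$, and any one of them has $\rho(x)\le2r$ and hence $\dist(x,\nu(x))\le4r$.

An \emph{$i$-tuple} is an element of $\cA_1\times\dots\times\cA_i$, regarded as a set of points. The only $0$-tuple is $\emptyset$. There are at most $K^{2^{i+1}-2}$ $i$-tuples.

\paragraph{Good Budgets}
Call $t\in\{1,\dots,M\}$ \emph{bad} if, for some $1\le i\le k$, some $(i-1)$-tuple $A$ and some $r\in\cR$,
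\begin{equation}\label{eq:bad}
|u(\Out(A,r))-t|\le(k+1)b_i.
\end{equation}
Let $G$ be the set of the remaining budgets. Since $b_i\ge1$, the number of bad budgets is at most
\[
\sum_{i=1}^kK^{2^i-2}\cdot\lambda\cdot(2k+3)b_i=\frac{k(2k+3)\lambda M}{K}\le\beta M.
\]

\paragraph{Compressing $L$}
We need a sample that estimates all counts and preserves a few of them exactly.

\begin{lemma}\label{lem:sample}
With probability at least $0.98$, one can compute a weighted subset $w$ of the size stated in Theorem~\ref{thm:most} such that
\begin{enumerate}
\item[(a)] $|w(\Out(C,r))-u(\Out(C,r))|\le s$ for all center sets $C\subseteq\cF$ and all $r\ge0$;
\item[(b)] $w(X)=u(X)$, and $w(\Out(A,r))=u(\Out(A,r))$ for all $k$-tuples $A$ and all $r\in\cR$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z:=(n+1)|\cF|^k+1$, which bounds the number of sets in (a) together with $X$ itself. Put
\[
\eta:=\frac{s}{\gamma M},\qquad q:=4\eta^{-2}\ln(100\gamma MZ),\qquad D:=\max\{1,\lfloor\gamma M/q\rfloor\}.
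\]
Assign each point of $L$ independently and uniformly to one of $D$ parts $L_1,\dots,L_D$, and let $w^j:=u\mathbf 1_H+D\,\mathbf 1_{L_j}$. The average of the vectors $w^j$ is exactly $u$.

We claim that with probability at least $0.98$, every $w^j$ is within $s$ of $u$ on each of the at most $Z$ sets. This is trivial if $D=1$. Otherwise, the number of points of $L_j$ in a fixed set has mean at most $\gamma M/D$, and $\gamma M/D\ge q$. By the Chernoff bound, it deviates from its mean by more than $s/D=\eta\gamma M/D$ with probability at most $2e^{-\eta^2q/4}$. A union bound proves the claim. On this event $|L_j|\le(|L|+s)/D\le4q$ for all $j$.

Condition (b) consists of $T\le K^{2^{k+1}}\lambda+1$ linear equations, and the average of the $w^j$ satisfies them. By Carath\'eodory's theorem, so does a convex combination $w$ of at most $T+1$ of the $w^j$, which can be found by linear algebra. Convex combinations preserve (a). The size of $w$ is at most $|H|+4q(T+1)$. This has the stated form, because $1/\eta=\gamma K^{2^k-1}/(\eps\delta^z)$ and $K\le\poly(k\log(2\Phi)/(\eps\beta))$.
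\end{proof}

The construction uses only the bound on $|\cF|$, not the set itself. It takes time polynomial in $n$, $d$ and the size bound. If that bound exceeds $n$ we return $X$, so the running time is $\poly(n,d)$.

\subsection{Proof of Theorem~\ref{thm:most}: Error Analysis for Good Budgets}

Fix $t\in G$ and a center set $C\subseteq\cF$. Let $\Gamma:=\cost^{(t)}(u,C)$, which is positive by (\ref{eq:positive}), and let $R:=(\eps\Gamma/s)^{1/z}$. Write $U(r):=u(\Out(C,r))$ and $W(r):=w(\Out(C,r))$. A counting error of $s$ is harmless at radii below $R$. The next lemma handles the case in which larger radii matter.

\begin{lemma}\label{lem:anchored}
If $U(R)>t-s$, then there is a $k$-tuple $A$ such that $|\dist(x,A)-\dist(x,C)|\le5\delta R$ for all $x$.
\end{lemma}
\begin{proof}
Since $(U(\delta R)-t)(\delta R)^z\le\Gamma$, we have $U(\delta R)\le t+s/(\eps\delta^z)=t+b_k$.

List the centers as $c_1,\dots,c_k$, repeating some if $|C|<k$, in non-increasing order of $\mu_j:=u(X\cap\Ball(c_j,\delta R))$. If $\mu_j\ge b_j$, then (\ref{eq:anchor}) gives an anchor $\alpha_j\in\cA_j$ within $5\delta R$ of $c_j$. If this happens for all $j$, take $A=\{\alpha_1,\dots,\alpha_k\}$.

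Otherwise let $i$ be the first index with $\mu_i<b_i$. Let $A=\{\alpha_1,\dots,\alpha_{i-1}\}$, and choose $r\in\cR$ with $6\delta R\le r\le7\delta R$. For $j<i$,
\[
\Ball(c_j,\delta R)\subseteq\Ball(\alpha_j,r)\subseteq\Ball(c_j,R).
\]
Therefore
\[
t-s<U(R)\le u(\Out(A,r))\le U(\delta R)+\sum_{j\ge i}\mu_j\le t+b_k+kb_i.
\]
As $s\le b_k\le b_i$, this gives (\ref{eq:bad}), which contradicts $t\in G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
Let $\kappa:=1+12\delta$. We claim that for all $r\ge R$,
\begin{equation}\label{eq:interlace}
(W(\kappa r)-t)^+\le(U(r)-t)^+\qquad\text{and}\qquad(U(\kappa r)-t)^+\le(W(r)-t)^+.
\end{equation}
If $U(R)\le t-s$, all four terms vanish by Lemma~\ref{lem:sample}(a). Otherwise take $A$ from Lemma~\ref{lem:anchored}, and choose $r'\in\cR$ with $(1+5\delta)r\le r'\le(1+7\delta)r$. Then
\[
\Out(C,\kappa r)\subseteq\Out(A,r')\subseteq\Out(C,r).
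\]
By Lemma~\ref{lem:sample}(b), the middle set has the same weight under $u$ and $w$. This proves (\ref{eq:interlace}).

For $r<R$, both inequalities in (\ref{eq:interlace}) hold with $s$ added to the right side, by Lemma~\ref{lem:sample}(a). Integrate against $zr^{z-1}\,dr$, and use (\ref{eq:integral}) and $sR^z=\eps\Gamma$. We obtain
\[
\kappa^{-z}\cost^{(t)}(w,C)\le(1+\eps)\Gamma\qquad\text{and}\qquad\kappa^{-z}\Gamma\le\cost^{(t)}(w,C)+\eps\Gamma.
\]
Here $\kappa^z\le1+\eps$, and $\Gamma\in(1\pm\eps)\cost^{(t)}(X,C)$ by Theorem~\ref{thm:base}. So $\cost^{(t)}(w,C)\in(1\pm4\eps)\cost^{(t)}(X,C)$ for all center sets $C\subseteq\cF$. Since $w(X)=u(X)\le2n$, Lemma~\ref{lem:disc} shows that $w$ is a $5\eps$-coreset for budget $t$.
\end{proof}

\section{Lower Bounds}

The lower bound of~\cite{HJLW23} leaves a single inlier, which turns the cost into a nearest-neighbor distance. We reproduce this effect for many budgets at once. The first $k-1$ centers cover all inliers but one, and the last center performs the nearest-neighbor query.

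\begin{theorem}\label{thm:lb}
Let $r\ge3$ be an integer, and put $k:=r+\lceil\log r\rceil+2$ and $P:=2^{2^r}$. There is a set $X\subset\R$ of $n$ points, with $P\le n\le5rP/2$ and $\Phi\le13n^4$, with the following property. For at least $n/2$ of the budgets $t\in\{1,\dots,n-k-1\}$, every $\frac12$-coreset for budget $t$ has size at least $P/2\ge n/(5k)$.
\end{theorem}

\begin{proof}
Let $\ell:=\lceil\log r\rceil+1$, so that $2r\le2^\ell<4r$ and $k=r+\ell+1$. Let $P_i:=P/2^{2^{r-i}}$ for $0\le i\le r$, and let $q_i:=P_{i+1}/P_i$ for $i<r$. Then $P_0=1$, $P_r=P/2$ and $P_iq_i^2=P$. The dataset consists of the following groups:
\begin{itemize}
\item for each $0\le i<r$, \emph{clumps} of sizes $P_i,2P_i,\dots,(q_i-1)P_i$, which total less than $P_iq_i^2/2=P/2$;
\item $\ell$ further clumps, of sizes $2^jP/2$ for $0\le j<\ell$;
\item $P/2$ \emph{singletons}.
\end{itemize}
Let $J:=2^\ell P/2$. Then $J\le n\le J+rP/2\le3J/2$, and the stated bounds on $n$ follow. By mixed-radix expansion, every integer $1\le j<J$ is the total size of at most $r+\ell=k-1$ distinct clumps.

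Let $D:=13n^3$, and place the $i$-th group on consecutive integers starting at $iD$. Different groups are at distance at least $D/2$, and the diameter is at most $nD$.

Fix $k\le j\le J-2$ and let $t:=n-j-1$. There are $J-k-1\ge2n/3-k-1\ge n/2$ such budgets, and they lie in $\{1,\dots,n-k-1\}$. Choose at most $k-1$ clumps of total size $j$, and let $C$ contain one point of each. There are $j+1$ inliers, so for every singleton $x$,
\[
\cost^{(t)}(X,C)\ge(D/2)^z\qquad\text{and}\qquad\cost^{(t)}(X,C\cup\{x\})\le n^{z+1}.
\]
Suppose that a $\frac12$-coreset $w$ for budget $t$ omits a singleton $x$. Every $y\in\supp w$ has $\dist(y,x)\ge D/2$ and $\dist(y,C)\le nD$, so $\dist(y,C)\le2n\dist(y,C\cup\{x\})$. Hence
\[
\tfrac12(D/2)^z\le\cost^{(t)}(w,C)\le(2n)^z\cost^{(t)}(w,C\cup\{x\})\le\tfrac32(2n)^zn^{z+1}.
\]
This forces $D\le12n^3$, a contradiction. So $w$ contains all $P/2$ singletons.
\end{proof}

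In this instance $\log(n\Phi)=O(2^k)$ and $\log P\ge2^k/(8k)$. Consequently, the exponent $O(2^k)$ in Theorem~\ref{thm:most} cannot be replaced by $o(2^k/k^2)$.

\begin{thebibliography}{BCPSS24}

\bibitem[AH23]{AH23}
P.~K. Agarwal and S.~Har-Peled.
Computing instance-optimal kernels in two dimensions. In \emph{SoCG}, 2023.

\bibitem[BCPSS24]{BCPSS24}
N.~Bansal, V.~Cohen-Addad, M.~Prabhu, D.~Saulpic, and C.~Schwiegelshohn.
Sensitivity sampling for $k$-means: Worst case and stability optimal coreset bounds. In \emph{FOCS}, 2024.

\bibitem[BHR16]{BHR16}
A.~Blum, S.~Har-Peled, and B.~Raichel.
Sparse approximation via generating point sets. In \emph{SODA}, 2016.

\bibitem[BLST23]{BLST23}
M.~S. Bucarelli, M.~F. Larsen, C.~Schwiegelshohn, and M.~B. Toftrup.
On generalization bounds for projective clustering. In \emph{NeurIPS}, 2023.

\bibitem[CFLP00]{CFLP00}
R.~D. Carr, L.~Fleischer, V.~J. Leung, and C.~A. Phillips.
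Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.

\bibitem[CKMN01]{CKMN01}
M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan.
Algorithms for facility location problems with outliers. In \emph{SODA}, 2001.

\bibitem[DT98]{DT98}
J.-C. Deville and Y.~Till\'e.
Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85(1), 1998.

\bibitem[FHY25]{FHY25}
Z.~Fang, L.~Huang, and R.~Yang.
Coreset for robust geometric median: Eliminating size dependency on outliers. arXiv:2510.24621, 2025.

\bibitem[HJLW18]{HJLW18}
L.~Huang, S.~H.-C. Jiang, J.~Li, and X.~Wu.
$\eps$-coresets for clustering (with outliers) in doubling metrics. In \emph{FOCS}, 2018.

\bibitem[HJLW23]{HJLW23}
L.~Huang, S.~H.-C. Jiang, J.~Lou, and X.~Wu.
Near-optimal coresets for robust clustering. In \emph{ICLR}, 2023. arXiv:2210.10394.

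\bibitem[HJLW25]{HJLW25}
L.~Huang, Z.~Jiang, Y.~Li, and X.~Wu.
Towards tight robust coresets for $k$-medians clustering. arXiv:2507.11260, 2025.

\bibitem[HK14]{HK14}
S.~Har-Peled and N.~Kumar.
Down the rabbit hole: Robust proximity search and density estimation in sublinear space. \emph{SIAM J. Comput.}, 43(4), 2014.

\bibitem[HLLW25]{HLLW25}
L.~Huang, J.~Li, P.~Lu, and X.~Wu.
Coresets for constrained clustering: General assignment constraints and improved size bounds. In \emph{SODA}, 2025.

\bibitem[HLW26]{HLW26}
P.~Huang, Y.~Li, and X.~Wu.
Near-tight robust coresets for clustering in Euclidean spaces. arXiv:2611.34063, 2026.

\bibitem[HO14]{HO14}
N.~J.~A. Harvey and N.~Olver.
Pipage rounding, pessimistic estimators and matrix concentration. In \emph{SODA}, 2014.

\bibitem[JL25]{JL25}
S.~H.-C. Jiang and J.~Lou.
Coresets for robust clustering via black-box reductions to vanilla case. In \emph{ICALP}, 2025.

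\bibitem[LV92]{LV92}
J.-H. Lin and J.~S. Vitter.
Approximation algorithms for geometric median problems. \emph{Inf. Process. Lett.}, 44(5), 1992.

\bibitem[MJF19]{MJF19}
A.~Maalouf, I.~Jubran, and D.~Feldman.
Fast and accurate least-mean-squares solvers. In \emph{NeurIPS}, 2019.

\bibitem[Sri01]{Sri01}
A.~Srinivasan.
Distributions on level-sets with applications to approximation algorithms. In \emph{FOCS}, 2001.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:disc}: Finitely Many Centers}\label{sec:disc}

\paragraph{Directions}
Fix $x_0\in X$, and let $\mathcal E$ be the set of unit vectors $(x-x_0)/\|x-x_0\|$ with $x\in X\setminus\{x_0\}$. We construct a set $\mathcal U(x_0)$ of $n^{O(\delta^{-2}\log(1/\delta))}$ unit vectors such that every unit vector $u$ has some $u'\in\mathcal U(x_0)$ with
\begin{equation}\label{eq:direction}
|\langle u-u',e\rangle|\le3\delta\qquad\text{for all }e\in\mathcal E.
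\end{equation}
If $d\le c_1\delta^{-2}\log n$ for a suitable constant $c_1$, take a $\delta$-net of the unit sphere. Otherwise, a random unit vector $\omega$ satisfies $|\langle\omega,e\rangle|\le\delta$ for all $e\in\mathcal E$ with probability at least $1/2$, and we draw until this holds. For every subspace $V$ spanned by at most $\delta^{-2}$ vectors of $\mathcal E$, include in $\mathcal U(x_0)$ a $\delta$-net of the unit sphere of $V+\R\omega$.

To verify (\ref{eq:direction}) in the second case, let $\Pi_V$ be the orthogonal projection onto $V$, and start with $V=\{0\}$. While some $e\in\mathcal E$ has $|\langle u-\Pi_Vu,e\rangle|>\delta$, add $e$ to $V$. Each step raises $\|\Pi_Vu\|^2$ by more than $\delta^2$, so there are at most $\delta^{-2}$ steps. For the final $V$, we have $\|\Pi_Vu\|\le1$, and one of $\Pi_Vu\pm\omega$ has norm at least $1$. So some $\zeta\in[-1,1]$ makes $u''=\Pi_Vu+\zeta\omega$ a unit vector. It satisfies $|\langle u-u'',e\rangle|\le2\delta$ for all $e\in\mathcal E$, and its nearest net point satisfies (\ref{eq:direction}).

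\paragraph{The Set $\cF$}
Let $r_0:=\delta/(8n)$. Use the radii $r_0(1+\delta)^j$ for $j\ge0$, up to the first one that is at least $2\Phi/\delta$. Let $\cF$ consist of all points $x_0+r'u'$ with $x_0\in X$, $u'\in\mathcal U(x_0)$, and $r'$ one of these radii. The bounds on size, distance and time follow.

Consider a center $c=x_0+ru$, where $x_0$ is its nearest data point, $\|u\|=1$, and $r\in[r_0,2\Phi/\delta]$. For every $x\in X$ we have $r\le\|x-c\|$ and $\|x-x_0\|\le2\|x-c\|$. By (\ref{eq:direction}), replacing $u$ by $u'$ changes $\|x-c\|^2$ by at most
\[
6\delta r\|x-x_0\|\le12\delta\|x-c\|^2.
\]
Rounding $r$ then moves the center by at most $\delta r$. So some $c'\in\cF$ has $\|x-c'\|\in(1\pm13\delta)\|x-c\|$ for all $x\in X$. Making such replacements changes the cost of every weighted subset by a factor $1\pm O(z\delta)$.

\paragraph{Near and Far Centers}
Let $C$ be any center set. Suppose first that some center is within $\Phi/\delta$ of $X$. Then centers farther than $2\Phi/\delta$ from $X$ serve no point, and we delete them. We move each center that is closer than $r_0$ to a data point out to distance $r_0$ from that point. By Minkowski's inequality, this changes the $z$-th root of the cost, for both $w$ and $X$, by at most $r_0(2n)^{1/z}\le\delta/4$. By (\ref{eq:positive}), that is at most a $\delta/2$ fraction of the $z$-th root of the cost of $X$. Now replace all centers by points of $\cF$ as above. The hypothesis on $w$ gives
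\begin{equation}\label{eq:transfer}
\cost^{(t)}(w,C)\in\big(1\pm(\gamma+O(z\delta))\big)\cost^{(t)}(X,C).
\end{equation}

Suppose instead that all centers are farther than $\Phi/\delta$ from $X$. Then the distances from the data points to $C$ agree up to a factor $1+\delta$. So the ratio $\cost^{(t)}(w,C)/\cost^{(t)}(X,C)$ equals $(w(X)-t)^+/(n-t)$ up to a factor $(1+\delta)^z$. The same holds for a single center of $\cF$ with the largest radius, for which the ratio lies in $1\pm\gamma$. This gives (\ref{eq:transfer}) again.

The constant in (\ref{eq:transfer}) is absolute, so the additional error is at most $\eps$ when $c_0$ is large enough. \qed

\end{document}
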